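# A sharp slope threshold for Nash equilibria of the pay-as-bid auction with uncertain demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n\ge2$ asymmetric firms with smooth convex costs that bid $K$-Lipschitz supply functions in a pay-as-bid auction, before an additive shock to a concave demand is realized. Suppose that the shock is atomless with non-decreasing hazard rate, and that $K$ times the slope of marginal costs is at most one. We prove that a pure Nash equilibrium exists, that it is unique up to offers that are never accepted, and that its supply functions have the form $K[p-a_i]_+$. If the survival function of the shock is $\rho$-concave, the bound one can be replaced by an explicit constant that is at least $1+\rho$. For affine demand this constant is exact for every $n\ge 2$ and $\rho\ge0$: above it, some $\rho$-concave shock leaves identical firms with quadratic costs without a pure equilibrium. Finally, for affine demand, quadratic costs, $K\ge1$ and uniform noise of small width $\sigma$, there is a unique pure equilibrium when $K\sigma$ is small and none when $K\sigma$ is large.

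## 1. Introduction

Producers in electricity markets commit to their offers before demand is known. The standard model of this situation is the Supply Function Equilibrium of Klemperer and Meyer (1989). Under pay-as-bid remuneration the model often gives no pure-strategy prediction. Anderson et al. (2013) observe that pure equilibria typically fail to exist, and they construct mixed ones, which can cause considerable production inefficiency.

General positive results concern symmetric bidders. Holmberg (2009) proves existence when demand is inelastic and has a decreasing hazard rate, a condition that excludes normal and uniform shocks. Pycia and Woodward (2023) prove uniqueness of the pure equilibrium and give a representation of it. Explicit equilibria for particular specifications are found in Ausubel et al. (2014) and Rottner (2026).

Vanelli, Como and Fagnani (2023) proposed a different route: the auctioneer caps the slope of supply functions at $K$. For deterministic demand they obtain a pure equilibrium among asymmetric firms, with strategies $K[p-a_i]_+$. They leave open uniqueness, uncertainty, and the role of $K$. Vanelli et al. (2025), again with deterministic demand, prove existence for concave demand and convex costs. They prove uniqueness when demand is affine and marginal costs agree at zero, and show for quadratic costs that the outcome becomes competitive as $K\to\infty$. The key step in both papers is to replace a supply function by the steepest one through the clearing point. This is unavailable under uncertainty, where each supply function has a continuum of clearing points.

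We ask which caps guarantee a pure equilibrium when demand is uncertain. For atomless shocks with non-decreasing hazard rate, we give an explicit bound on the cap under which the equilibrium exists, is unique, and keeps the one-parameter form of the deterministic theory. Firms may be asymmetric in number and in costs, and demand is any smooth, concave, strictly decreasing function. For affine demand and a common cap, we show that the bound cannot be improved. We also show that, with affine demand and quadratic costs, arbitrarily small uniform noise rules out the limit $K\to\infty$ along pure equilibria.

Our optimality conditions use the line-integral method of Anderson and Philpott (2002), which Anderson et al. (2013) developed for pay-as-bid auctions. Comparing two equilibria from an endpoint of the bid range is a familiar idea in first-price auctions (Maskin and Riley, 2003; Lebrun, 2006). The use of $\rho$-concavity in oligopoly goes back to Caplin and Nalebuff (1991).

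Section 2 describes the game. Section 3 states the threshold theorems, with examples in Section 3.1 and the small-noise result in Section 3.2. Section 4 concludes. All proofs are in the appendices.

## 2. Model

We write $\mathbb R_+=[0,\infty)$ and $[t]_+=\max\{t,0\}$.

### 2.1 Problem setting

The market consists of:

- a set $\mathcal N=\{1,\dots,n\}$ of $n\ge2$ firms, whose *cost functions* $C_i\in\mathcal C^2(\mathbb R_+)$ are convex and non-decreasing, with $C_i(0)=0$ and $C_i''$ bounded;
- a *demand* $D(p)+Y$, where $D\in\mathcal C^1(\mathbb R_+)$ is concave, $\gamma:=-D'(0)>0$, and $\Gamma:=\sup_p(-D'(p))\in[\gamma,\infty]$;
- a real random *shock* $Y$ with continuous survival function $\bar F(y)=\mathbb P(Y>y)$, whose upper endpoint $\bar y=\sup\{y:\bar F(y)>0\}$ lies in $(-D(0),\infty]$.

For $\rho>0$, the shock is *$\rho$-concave* if $\bar F^\rho$ is concave on $(-\infty,\bar y)$. It is *$0$-concave* if $\log\bar F$ is concave there, that is, if its hazard rate is non-decreasing. Throughout, the shock is $\rho$-concave for some $\rho\ge0$.

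Firm $i$ is given a *cap* $K_i>0$ and chooses a supply function in

$$\mathcal A_{K_i}=\{S:\mathbb R_+\to\mathbb R_+ \;:\; S(0)=0,\ S\text{ non-decreasing and }K_i\text{-Lipschitz}\}.$$

A *ramp* is a strategy $K_i[p-a]_+$ with $a\ge0$. For a configuration $\mathbf S=(S_1,\dots,S_n)$, the function

$$x(p)=\sum_{j}S_j(p)-D(p)$$

is continuous and strictly increasing. Let $P(y)=x^{-1}(y)$ for $y\ge-D(0)$, and $P(y)=0$ otherwise. The clearing price is $p^*=P(Y)$. Its upper endpoint is $\bar p=P(\bar y)\in(0,\infty]$.

### 2.2 Pay-as-bid auction game

Firms bid simultaneously, before observing $Y$. Their utilities are

$$u_i(S_i,S_{-i})=\mathbb E\Big[p^*S_i(p^*)-\int_0^{p^*}S_i(p)\,dp-C_i(S_i(p^*))\Big].\tag{1}$$

Nash equilibrium always means pure-strategy Nash equilibrium. Offers above $\bar p$ are never accepted. We therefore call the equilibrium *unique* if any two equilibria have the same $\bar p$ and coincide on $[0,\bar p)$.

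## 3. Main result

Let $\bar r_i=\Gamma+\sum_{j\ne i}K_j$. This bounds the absolute slope of the residual demand of firm $i$. We use the convention $K_i/\infty=0$.

**Theorem 1.** *Let the shock be $\rho$-concave, with $\rho\ge0$, and assume that*

$$K_i\,C_i''(q)\le1+\rho\Big(1+\frac{K_i}{\bar r_i}\Big)\qquad\text{for all } i\in\mathcal N,\ q\ge0.\tag{2}$$

*Then the game has a unique Nash equilibrium. It has the form $S_i^*(p)=K_i[p-a_i]_+$ for some $a_1,\dots,a_n\ge0$.*

The next result shows that (2) is sharp.

**Theorem 2.** *Let $n\ge2$, $\rho\ge0$, and $D(p)=N-\gamma p$ with $N,\gamma>0$. Let every firm have cap $K$ and cost $cq^2/2$, where*

$$Kc>1+\rho\,\frac{nK+\gamma}{(n-1)K+\gamma}.\tag{3}$$

*Then there is a $\rho$-concave shock for which the game has no Nash equilibrium, symmetric or asymmetric.*

For affine demand and a common cap, the right-hand sides of (2) and (3) are equal. This gives an exact answer to our question.

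**Corollary.** *Fix $n\ge2$, $\rho\ge0$, $c>0$, and $D(p)=N-\gamma p$ with $N,\gamma>0$. A common cap $K$ guarantees a Nash equilibrium for all costs with $C_i''\le c$ and all $\rho$-concave shocks if and only if*

$$Kc\le1+\rho\,\frac{nK+\gamma}{(n-1)K+\gamma}.$$

*In that case it also guarantees uniqueness.*

The proof of Theorem 1 is in Appendices A and B. It has three parts.

First, every equilibrium consists of ramps. The difficulty is that slopes are complementary: when rivals add supply slowly, a firm has less reason to add it quickly. We exclude such coordination by an induction that runs downward from the highest clearing price and uses a Lyapunov function summed over firms.

Second, a comparison of the clearing prices of two ramp equilibria, shock by shock, gives uniqueness.

Third, the same comparison shows that the best response to ramps is essentially unique. Existence then follows from Brouwer's theorem.

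Theorem 2 is proved in Appendix C.

*Remark 1.* The extremal $\rho$-concave laws are the generalized Pareto laws, for which the uncapped symmetric auction has linear equilibria (see Ausubel et al., 2014, for an inelastic auctioneer). The critical cap in the Corollary is exactly the slope of the linear solution of the uncapped first-order conditions. Above it, the cap stops binding for that law, and a small upward jump in the hazard rate destroys the equilibrium.

### 3.1 Examples and discussion on the choice of the strategy space

Normal, logistic and exponential shocks are $0$-concave, as is every shock with a log-concave density. For $\rho=0$, condition (2) reads $K_iC_i''\le1$. It requires bid prices to rise with quantity at least as fast as marginal costs. The auctioneer can enforce it from a bound on $C_i''$, without knowing the demand function or the distribution of the shock.

If marginal costs are constant, (2) holds for every cap. If $C_i(q)=\alpha_iq+c_iq^2/2$ and $K_i=1/c_i$, the equilibrium price of the $q$-th unit of firm $i$ is $a_i+c_iq$. Each firm then bids its marginal cost plus a constant markup, although it is free to choose any function in $\mathcal A_{K_i}$.

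Uniform shocks are $1$-concave, so $K_iC_i''\le2$ suffices whatever their width. As $\rho\to\infty$ the restriction disappears. This is consistent with the deterministic theory, in which every $K$ is allowed.

### 3.2 Discussion on the competitive limit

The Corollary concerns the worst shock in a class that is invariant under scaling. Small shocks allow larger caps, and the next theorem determines the order of magnitude.

**Theorem 3.** *Let $n\ge2$, $D(p)=N-\gamma p$ and $C_i(q)=c_iq^2/2$, with $N,\gamma,c_i>0$. Let all firms have the same cap $K\ge1$, and let $Y$ be uniform on $[0,\sigma]$. There are constants $\sigma_0,\kappa_1,\kappa_2>0$, depending only on $N,\gamma,c_1,\dots,c_n$, such that the following holds for $0<\sigma\le\sigma_0$.*

*(i) If $K\sigma\le\kappa_1$, there is a unique Nash equilibrium. It consists of the ramps with $a_i=p^\circ-q_i^\circ/K$, where $r=(n-1)K+\gamma$ and*

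$$q_i^\circ=\frac{p^\circ}{c_i+1/K+1/r},\qquad p^\circ=\frac{N+\sigma/2}{\gamma+\sum_j(c_j+1/K+1/r)^{-1}}.\tag{4}$$

*(ii) If $K\sigma\ge\kappa_2$, there is no Nash equilibrium.*

The proof is in Appendix D. Setting $\sigma=0$ in (4) gives the deterministic equilibrium. For the four-firm example of Vanelli et al. (2023) with $K=5$, it returns their values $p^\circ\approx7.79$ and $a_1\approx5.68$.

Thus, for fixed $K\ge1$, the deterministic prediction is robust to small uniform noise, but its competitive limit is not. One can let $K\to\infty$ along pure equilibria only if $\sigma$ vanishes at least as fast as $1/K$.

## 4. Conclusion

For concave demand, convex costs and atomless $\rho$-concave shocks, caps satisfying (2) give the asymmetric pay-as-bid auction a unique pure equilibrium, described by one number per firm. For affine demand and a common cap, no larger cap gives this guarantee. With affine demand, quadratic costs and small uniform noise of width $\sigma$, pure equilibria disappear at caps of order $1/\sigma$.

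We have not shown that (2) excludes mixed equilibria. The convergence of learning dynamics and the range $\kappa_1<K\sigma<\kappa_2$ in Theorem 3 also remain open.

## Appendix A. Best responses

Condition (2) is not used in this appendix. Relations involving derivatives are understood almost everywhere. We repeatedly use the fact that an a.e. differentiable function has zero derivative a.e. on each of its level sets.

A $\rho$-concave shock is $0$-concave. Hence $[Y]_+$ has all moments, and $Y$ has density $f=h\bar F$ on $(-\infty,\bar y)$, with $h$ non-decreasing and right-continuous. Set $f=0$ elsewhere, and let $H=1/h\in(0,\infty]$. Then

$$H(y_2)\le H(y_1)-\rho(y_2-y_1)\qquad(y_1<y_2<\bar y).\tag{A.1}$$

For $\rho=0$ this is immediate. For $\rho>0$, the function $g=h\bar F^\rho=-(\bar F^\rho)'/\rho$ is non-decreasing. If $g(y_1)>0$, then $H(y_2)\le\bar F^\rho(y_2)/g(y_1)$, and the tangent inequality for $\bar F^\rho$ at $y_1$ gives (A.1). In particular, $\bar y=\infty$ forces $\rho=0$. Also, $\int^{\bar y}h=\infty$, so $h(y)\to\infty$ as $y\uparrow\bar y$ if $\bar y$ is finite.

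Given a configuration, define

$$R_i=x-S_i,\qquad\mu_i(p)=p-C_i'(S_i(p)),\qquad a_i=\sup\{p:S_i(p)=0\}.$$

Note that $\gamma\le R_i'\le\bar r_i$. Firm $i$ is *active* if $a_i<\bar p$. Its $q$-th unit, if offered at price $p$, is sold when $Y>q+R_i(p)$. Thus (1) equals $\int_0^{\bar p}\mu_iS_i'\bar F(x)\,dp$. Put

$$Z_i(p,q)=(p-C_i'(q))R_i'(p)f(q+R_i(p))-\bar F(q+R_i(p)),\qquad G_i(p)=\int_p^{\bar p}Z_i(t,S_i(t))\,dt.$$

The substitution $y=x(t)$ gives

$$G_i(p)=\mathbb E\Big[\mathbf 1_{\{p^*>p\}}\Big(\mu_i(p^*)\frac{R_i'(p^*)}{x'(p^*)}-(p^*-p)\Big)\Big].\tag{A.2}$$

Moreover,

$$G_i'=\bar F(x)(1-\psi_i),\quad\text{where }\psi_i:=\mu_iR_i'h(x),\qquad G_i(\bar p-)=0.\tag{A.3}$$

**Lemma 1.** *(a) Utilities are continuous under locally uniform convergence of strategies, and best responses exist.*

*(b) For $T\in\mathcal A_{K_i}$,*

$$u_i(T,S_{-i})-u_i(S_i,S_{-i})=\int_0^\infty\!\int_{S_i(p)}^{T(p)}Z_i(p,q)\,dq\,dp.$$

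*(c) If $S_i$ is a best response, then on $(0,\bar p)$ we have $S_i'=K_i$ where $G_i>0$, and $S_i'=0$ where $G_i<0$.*

*(d) If $S_i$ is a best response, then $i$ is active if and only if $C_i'(0)<\bar p$. In that case $G_i(a_i)=0$ and $\mu_i\ge0$ on $[a_i,\bar p)$.*

*Proof.* (a) We have $P(y)\le[y+D(0)]_+/\gamma$. The profit at shock $y$ is therefore $O(1+[y]_+^2)$, uniformly in the configuration, and it is continuous in the configuration. The claim follows from dominated convergence and the Arzelà–Ascoli theorem.

(b) Let $\eta=T-S_i$ and $S^t=S_i+t\eta$ for $t\in[0,1]$. Let $p_t$ and $q_t$ be the price and the quantity of firm $i$ at a shock $y>-D(0)$. Since $|p_t-p_s|\le|t-s|\,|\eta(p_t)|/\gamma$, the profit at $y$ is Lipschitz in $t$ with constant $O(1+[y]_+^2)$.

Fix $t$. Locally Lipschitz maps preserve null sets, so all the supply functions are differentiable at $p_t$ for almost every $y$. For such $y$,

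$$\dot q_t=\frac{\eta R_i'}{(S^t)'+R_i'}(p_t),$$

and the derivative of the profit is $(p_t-C_i'(q_t))\dot q_t-\int_0^{p_t}\eta$. Taking expectations,

$$\frac d{dt}u_i(S^t,S_{-i})=\int_0^\infty\eta(p)Z_i(p,S^t(p))\,dp.$$

Integrating over $t$ proves (b).

(c) By Fubini's theorem, the derivative at $t=0$ is $\int_0^{\bar p}(T'-S_i')G_i$. It must be non-positive. Choose $T'=K_i\mathbf 1_{\{G_i>0\}}$.

(d) Let $W=\mu_i\bar F(x)-G_i$. By (A.3),

$$W'=-\big(C_i''(S_i)+\mu_ih(x)\big)\bar F(x)S_i'.$$

Where $S_i'>0$ we have $G_i\ge0$, and hence $\mu_i\bar F(x)\ge W$. Thus $W'\le-h(x)S_i'W$. So $WE$ is non-increasing, where $E(p)=\exp\int_0^ph(x)S_i'$.

Let $\theta=K_i/(K_i+\gamma)<1$. From $S_i'\le\theta x'$ we get $E\le\bar F(x)^{-\theta}$. By (A.2), $|W(p)|$ is at most a constant times $\mathbb E[(1+[Y]_+)\mathbf 1_{\{Y>x(p)\}}]$. By Hölder's inequality, this is $o(\bar F(x(p))^\theta)$ as $p\uparrow\bar p$. Hence $WE\to0$, and $W\ge0$.

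It follows that $\mu_i\ge0$ where $S_i'>0$. On the set $\{\mu_i<0\}\cap[0,\bar p)$ we therefore have $S_i'=0$ and $\mu_i'=1$. This set must then be an initial interval, on which $S_i$ vanishes.

If $i$ is active, we conclude that $\mu_i\ge0$ on $[a_i,\bar p)$ and $C_i'(0)\le a_i<\bar p$. Part (c) gives $G_i(a_i)\ge0$, with equality if $a_i>0$. If $a_i=0$, equality follows from $G_i(0)\le-W(0)\le0$.

An inactive firm earns zero. If $C_i'(0)<\bar p$, it would earn more by offering a small quantity at prices inside $(C_i'(0),\bar p)$. ∎

## Appendix B. Proof of Theorem 1

### B.1 Reduction to ramps

Write $d_j=K_j-S_j'\ge0$. Firm $j$ is *saturated* on an interval if $d_j=0$ a.e. on it. A *ramp configuration* is one in which $S_j(p)=K_j[p-a_j]_+$ on $[0,\bar p)$ for every $j$.

**Lemma 2.** *Assume (2). Suppose that, on $[b,\bar p)$, firm $j$ is saturated, $\mu_j\ge0$ and $R_j$ is convex. Then $\chi_j:=R_j'\mu_j-H(x)$, with $R_j'$ the right derivative, is non-decreasing there.*

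*Proof.* Let $b\le s<t<\bar p$ and $r=R_j'(s)\le\bar r_j$. Condition (2) gives $r\mu_j(t)\ge r\mu_j(s)-\rho(r+K_j)(t-s)$. Since $x(t)-x(s)\ge(r+K_j)(t-s)$, inequality (A.1) gives $H(x(t))\le H(x(s))-\rho(r+K_j)(t-s)$. Hence $\chi_j(t)\ge r\mu_j(t)-H(x(t))\ge\chi_j(s)$. ∎

Note that $G_j'$ has the sign of $-\chi_j$.

**Proposition 1.** *Assume (2). If each $S_j$ is either a ramp or a best response to $S_{-j}$, then $\mathbf S$ is a ramp configuration.*

*Proof.* For $b\in(0,\bar p]$, let $A_b=\{j:a_j<b\}$. For $j\in A_b$, set

$$r_j(p)=-D'(p)+\sum_{l\in A_b\setminus\{j\}}K_l,\qquad\phi_j=r_j\mu_j-H(x).$$

On $(0,b)$ we have $R_j'\le r_j\le\bar r_j$ and $x'=r_j+K_j-\sum_{l\in A_b}d_l$. By (2),

$$r_j\mu_j'\ge-\rho(r_j+K_j)+(1+\rho)\frac{r_jd_j}{K_j}+\rho d_j.$$

Suppose that $j$ best responds. On $(a_j,b)$, we have $\mu_j\ge0$, the function $r_j$ is non-decreasing, and $H(x)+\rho x$ is non-increasing. Outside an initial interval where $\phi_j=-\infty$, we obtain the inequality of measures

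$$d\phi_j\ge\ell_j\,dp,\qquad\ell_j:=(1+\rho)\frac{r_jd_j}{K_j}-\rho\sum_{l\in A_b\setminus\{j\}}d_l.\tag{B.1}$$

*Step 1. If $j\in A_b$ best responds, then $\phi_j\ge0$ a.e. on $\{d_j>0\}\cap(a_j,b)$.*

By Lemma 1(c), we need only consider points where $G_j\le0$. On $\{G_j=0\}$ we have $\psi_j=1$ a.e., hence $\phi_j\ge0$.

If $G_j(p)<0$, let $t$ be the last zero of $G_j$ in $[a_j,p)$. On $[t,p]$ the supply $S_j$ is constant, so $\phi_j$ is non-decreasing. By (A.3), $\psi_j>1$, and thus $\phi_j>0$, on a subset of $(t,p)$ of positive measure. Hence $\phi_j(p)>0$.

*Step 2. Let $b<\infty$. Suppose that each $j\in A_b$ either is saturated on a left neighborhood of $b$, or best responds and satisfies $\limsup_{p\uparrow b}\phi_j(p)\le0$. Then all firms in $A_b$ are saturated on a left neighborhood of $b$.*

Let $I$ be the set of firms of the second kind. Choose $b'<b$, larger than every $a_j$ with $j\in A_b$, such that the other firms of $A_b$ are saturated on $(b',b)$. On this interval let

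$$L=\sum_{j\in I}K_j[\phi_j]_+.$$

By (B.1), each $[\phi_j]_+$ becomes non-decreasing after a linear function is added. Its increments are therefore at least the integral of its a.e. derivative. That derivative is at least $\ell_j\mathbf 1_{\{\phi_j\ge0\}}$, because $0=\phi_j'\ge\ell_j$ a.e. on $\{\phi_j=0\}$.

By Step 1, at almost every point, each $j\in A_b$ with $d_j>0$ belongs to $I$ and has $\phi_j\ge0$. Since $r_j\ge\sum_{l\in A_b\setminus\{j\}}K_l$, we obtain

$$L'\ge\sum_{j\in A_b}d_j\Big((1+\rho)r_j-\rho\sum_{l\in A_b\setminus\{j\}}K_l\Big)\ge\gamma\sum_{j\in A_b}d_j.$$

But $L\ge0$ and $L(b-)=0$. So all these $d_j$ vanish on $(b',b)$.

*Step 3. All active firms are saturated on some interval $(b',\bar p)$.*

Take $b=\bar p$. Only best responders need attention.

Suppose first that $\bar y<\infty$. If $\mu_j(\bar p)>0$, then $\psi_j\ge\gamma\mu_jh(x)\to\infty$. So $G_j>0$ near $\bar p$, and $j$ is saturated there. If $\mu_j(\bar p)=0$, then $\limsup_{p\uparrow\bar p}\phi_j\le0$. Step 2 applies.

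Suppose now that $\bar y=\infty$, so that $\rho=0$. Then $\mu_j'\ge d_j/K_j\ge0$. There are three cases for an active best responder, on $(a_j,\infty)$.

- If $\phi_j\le0$ throughout, then $d_j=0$. On $\{\phi_j<0\}$ this is Step 1, and on $\{\phi_j=0\}$ it follows from (B.1).
- If $-D'\mu_jh(x)>1$ at some point, then $\psi_j>1$ from there on. So $G_j>0$ and $d_j=0$ from there on.
- Otherwise, $r_j\mu_jh(x)\ge1+\varepsilon$ eventually, for some $\varepsilon>0$, while $-D'\mu_jh(x)\le1$ throughout. The functions $-D'$, $\mu_j$ and $h(x)$ are non-decreasing and eventually positive, hence bounded. In particular, $\int^\infty d_j<\infty$.

Thus $d:=\sum_{l\in A_b}d_l$ is integrable at infinity. In the third case there is $M$ such that, eventually, $h(x)x'\le M$ and $\psi_j\ge1+\varepsilon-Md$. Then

$$G_j(p)\ge\bar F(x(p))\Big(\frac\varepsilon M-M\int_p^\infty d(t)\,dt\Big)>0$$

for large $p$. So $j$ is eventually saturated in this case too.

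*Step 4. Downward induction.*

Let $b\ge0$ be the smallest number such that each active $j$ is saturated on $(\max\{b,a_j\},\bar p)$. By Step 3, $b<\bar p$. Suppose that $b>0$. All the functions $R_j$ are convex on $[b,\bar p)$.

A best responder $j\in A_b$ has $G_j(b)\ge0$. If $G_j(b)>0$, it is saturated near $b$. If $G_j(b)=0$, then Lemma 2 and (A.3) force $\chi_j(b)\le0$. The right derivative $R_j'(b)$ is at least $r_j(b)$, and $H$ is non-increasing. So $\limsup_{p\uparrow b}\phi_j\le\chi_j(b)\le0$.

Step 2 now contradicts the minimality of $b$. Hence $b=0$. ∎

### B.2 Comparison of ramp configurations

In a ramp configuration, call an active firm $i$ *stationary* if:

- $G_i(a_i)=0$, and $\mu_i\ge0$ and $G_i\ge0$ on $[a_i,\bar p)$;
- either $G_i>0$ on $(a_i,\bar p)$, or $C_i'$ is strictly increasing on $[0,S_i(\bar p-))$.

Let $y_i=x(a_i)$ be the shock at which an active firm starts selling, and set $y_i=\bar y$ for an inactive firm. Objects associated with a second configuration carry a tilde. Condition (2) is not used in this subsection.

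**Lemma 3.** *Let $i$ be stationary in two ramp configurations. If $\tilde P\ge P$ and $\tilde P'\le P'$ on $(\tilde y_i,\bar y)$, then $\tilde y_i\le y_i$.*

*Proof.* Suppose that $\xi:=\tilde y_i>y_i$. By (A.2),

$$G_i(P(\xi))=\int_\xi^{\bar y}\Big[\mu_i(P(y))\big(1-K_iP'(y)\big)-\big(P(y)-P(\xi)\big)\Big]f(y)\,dy,$$

and the same formula holds with tildes. For $y\in(\xi,\bar y)$,

$$\tilde S_i(\tilde P(y))=K_i\big(\tilde P(y)-\tilde P(\xi)\big)\le K_i\big(P(y)-P(\xi)\big)<S_i(P(y)).$$

Therefore $\tilde\mu_i(\tilde P(y))\ge\mu_i(P(y))\ge0$. The first inequality is strict if $C_i'$ is strictly increasing on $[0,S_i(\bar p-))$. Also, $1-K_i\tilde P'\ge1-K_iP'>0$. Comparing the integrands gives

$$0=\tilde G_i(\tilde a_i)\ge G_i(P(\xi))\ge0.$$

By the second condition of stationarity, one of these inequalities is strict. This is a contradiction. ∎

**Proposition 2.** *(i) Against fixed ramps of its rivals, a firm has at most one stationary ramp.*

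*(ii) Two Nash equilibria that are ramp configurations, with all active firms stationary, have the same $\bar p$ and coincide on $[0,\bar p)$.*

*Proof.* (i) If $\tilde a_i>a_i$, then $\tilde P\ge P$ and $\tilde y_i=R_i(\tilde a_i)>R_i(a_i)=y_i$. Since $R_i$ is convex, $\tilde P'=1/(K_i+R_i'(\tilde P))\le P'$ above $\tilde y_i$. This contradicts Lemma 3.

(ii) If $\bar y<\infty$, label the equilibria so that $\tilde P(\bar y)\ge P(\bar y)$. If $\bar y=\infty$, all firms are active by Lemma 1(d). We then label them so that $\sum_jK_j\tilde a_j\ge\sum_jK_ja_j$, which gives $\tilde P(y)\ge P(y)$ for large $y$. In both cases, Lemma 1(d) shows that each firm active in $\mathbf S$ is active in $\tilde{\mathbf S}$.

Let $\Lambda(y)=\sum_{j:\,y_j<y}K_j$. Then $P'=1/(\Lambda-D'(P))$ on $(-D(0),\bar y)$. For $\xi\ge-D(0)$, we claim that

$$\tilde\Lambda\ge\Lambda\text{ on }(\xi,\bar y)\quad\Longrightarrow\quad\tilde P\ge P\text{ and }\tilde P'\le P'\text{ on }(\xi,\bar y).\tag{B.2}$$

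Consider one of the finitely many intervals where $\Lambda$ is constant. The increasing function $\Phi(p)=\Lambda p-D(p)$ satisfies $(\Phi\circ\tilde P)'\le1=(\Phi\circ P)'$ there. So the inequality $\tilde P\ge P$ propagates leftward through each interval. Concavity of $D$ then gives $\tilde P'\le P'$, which proves (B.2).

Suppose that $\tilde y_i>y_i$ for some $i$, and choose such an $i$ with $\tilde y_i$ largest. It is active in both equilibria. Every $j$ satisfies $\tilde y_j\le\max\{y_j,\tilde y_i\}$, so $\tilde\Lambda\ge\Lambda$ on $(\tilde y_i,\bar y)$. Then (B.2) contradicts Lemma 3.

Hence $\tilde y_j\le y_j$ for all $j$, and (B.2) applies with $\xi=-D(0)$. The function $\tilde P-P$ is non-negative, non-increasing and zero at $-D(0)$, so it vanishes. It follows that $\tilde\Lambda=\Lambda$, and then that $\tilde y_j=y_j$ for all $j$. Every active firm thus has $\tilde a_j=a_j$. ∎

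### B.3 End of the proof

Assume (2). We first check that an active best responder in a ramp configuration is stationary. Lemma 1 gives the first condition.

By Lemma 2, $G_i$ is strictly increasing, then constant, then strictly decreasing on $(a_i,\bar p)$, where some of these phases may be empty. It vanishes at both ends, so it is either positive inside or identically zero. In the latter case, $\mu_i=H(x)/R_i'$ is non-increasing, so $K_iC_i''\ge1$ on $[0,S_i(\bar p-))$. This gives the second condition.

Uniqueness now follows from Propositions 1 and 2(ii).

For existence, let the rivals of $i$ play ramps with parameters $a_{-i}$. Let $\hat p_i=R_i^{-1}(\bar y)$, which is continuous in $a_{-i}$, or identically infinite. A best response exists by Lemma 1(a). By Proposition 1, it agrees with a ramp on $[0,\bar p)$, and that ramp yields the same utility.

If $\hat p_i>C_i'(0)$, this ramp is active by Lemma 1(d). Its parameter lies in $[C_i'(0),\hat p_i)$, and it is unique by Proposition 2(i). If $\hat p_i\le C_i'(0)$, the inactive ramp with parameter $C_i'(0)$ is a best response. In both cases there is exactly one real number

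$$\beta_i(a_{-i})\in\big[C_i'(0),\max\{C_i'(0),\hat p_i\}\big]$$

whose ramp is a best response. By Lemma 1(a), $\beta_i$ has a closed graph.

The function $\beta_i$ is also bounded. If $\bar y<\infty$, then $\hat p_i\le(\bar y+D(0))/\gamma$. If $\bar y=\infty$, put $a=\beta_i(a_{-i})$. From $G_i(a)=0$ and Lemma 2 we get $\chi_i(a)\le0$, so $\gamma(a-C_i'(0))\le H(-D(a))$. The right-hand side is non-increasing and eventually finite, which bounds $a$.

Hence $(\beta_i)_{i\in\mathcal N}$ maps a cube $[0,M]^n$ continuously into itself. A Brouwer fixed point gives a Nash equilibrium in ramps. ∎

## Appendix C. Proof of Theorem 2

Let $r=(n-1)K+\gamma$, and define

$$\Psi(z,s)=1-cs+\rho z(ns+\gamma),$$

$$\Psi_0(s)=\Psi\Big(\frac1{(n-1)s+\gamma},s\Big)=1+\rho+\frac{\rho s}{(n-1)s+\gamma}-cs.$$

The function $\Psi_0$ is concave, and $\Psi_0(0)>0>\Psi_0(K)$ by (3). It therefore has a unique zero $s_*\in(0,K)$. Let $z_*=1/((n-1)s_*+\gamma)\in(1/r,1/\gamma)$. Choose $J>1$ so close to $1$ that

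$$J/r<z_*,\qquad\Psi(J/r,K)<0.\tag{C.1}$$

Let $\lambda=N/2$, and let $\bar y=\lambda/\rho$, with $\bar y=\infty$ if $\rho=0$. Define the shock by $h=0$ below $-N$ and

$$H(y)=\begin{cases}J\lambda-\rho y,&-N\le y<0,\\ \lambda-\rho y,&0\le y<\bar y.\end{cases}$$

The function $h\bar F^\rho$ is piecewise constant with upward jumps, and $\int^{\bar y}h=\infty$. So the shock is atomless and $\rho$-concave.

Suppose that $\mathbf S$ is a Nash equilibrium. By Lemma 1(d), all firms are active and $\mu_i\ge0$ on $[0,\bar p)$. Also, $f(x)>0$ there.

*Step 1. The equilibrium is symmetric on $[0,\bar p)$.*

We have $G_i'-G_j'=f(x)(\mu_jR_j'-\mu_iR_i')$ and $R_j'-R_i'=S_i'-S_j'$. Therefore

$$S_i>S_j\text{ and }S_i'\ge S_j'\quad\Longrightarrow\quad G_i'>G_j'.\tag{C.2}$$

By Lemma 1(c), $G_i>G_j$ implies $S_i'\ge S_j'$. If $S_i-S_j$ and $G_i-G_j$ were both positive at some price, both would be non-decreasing afterwards. This contradicts $G_i(\bar p-)=G_j(\bar p-)=0$.

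So $G_i\le G_j$ on $\{S_i>S_j\}$. On that set, $S_i'\le S_j'$ a.e. This follows from Lemma 1(c) where $G_i<G_j$, and from (C.2) where $G_i=G_j$. Thus $[S_i-S_j]_+$ is non-increasing, hence zero. We drop the firm index.

*Step 2. We have $G\ge0$ on $[a,\bar p)$, and $a<p_0:=P(0)$.*

On a component of $\{G<0\}\cap(a,\bar p)$, all supplies are constant, so $\psi=\gamma\mu h(x)$ is increasing. As $G$ starts from zero, $\psi>1$ on the whole component. Then $G$ cannot return to zero at the right end, a contradiction.

Now $G(a)=0$ and $G\ge0$ to the right of $a$. By (A.3), $\gamma a\,h(\gamma a-N)\le1$. If $a\ge p_0$, then $\gamma a\ge N$, and the left-hand side is at least $N/\lambda=2$. So $a<p_0$.

*Step 3. We have $G\equiv0$ on $[a,\bar p)$.*

Let $z=\mu h(x)\ge0$. This function is right-continuous and is multiplied by $J$ at $p_0$. Elsewhere it is locally Lipschitz, with

$$z'=h(x)\Psi(z,S'),\qquad\psi=z\big((n-1)S'+\gamma\big).$$

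Since $x'$ is bounded, $\int^{\bar p}h(x)\,dp=\infty$.

On an interval where $G\equiv0$, we have $\psi=1$. Hence $z\in[1/r,1/\gamma]$ and

$$S'=\frac{1/z-\gamma}{n-1}.\tag{C.3}$$

On such an interval, $z'=h(x)\Psi_0(S')$ has the sign of $z-z_*$. If the interval is $[t,\bar p)$ with $t\ge p_0$, the divergence of $\int^{\bar p}h(x)$ would drive any value $z\ne z_*$ out of $[1/r,1/\gamma]$. Thus

$$t\ge p_0\text{ and }G\equiv0\text{ on }[t,\bar p)\quad\Longrightarrow\quad z\equiv z_*\text{ on }[t,\bar p).\tag{C.4}$$

Suppose that $(t,t')$ is a component of $\{G>0\}$. On it, $S'=K$ and $\psi=rz$. Since $G(t)=0$, we have $z(t)\le1/r$. By (C.1), $z$ decreases on the component, apart from the possible jump at $p_0$. It stays at most $J/r$ and satisfies $z'\le h(x)\Psi(J/r,K)$. As $z\ge0$, this forces $t'<\bar p$.

For $G$ to return to zero, $z$ must exceed $1/r$ somewhere on the component. So $t<p_0<t'$. There is therefore only one component, and (C.4) gives $z(t')=z_*>J/r$, a contradiction.

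*Step 4. There is a profitable deviation.*

By Step 3 and (C.4), $z(p_0)=z_*$ and $z(p_0-)=z_*/J$. Both values lie in $(1/r,1/\gamma)$. By (C.3), $S'\in[\varepsilon,K-\varepsilon]$ near $p_0$ for some $\varepsilon>0$. So

$$T(p)=S(p)+\varepsilon\,[\delta-|p-p_0|]_+$$

belongs to $\mathcal A_K$ for small $\delta>0$. The region between the two graphs has area $\varepsilon\delta^2$. On it, $\psi=1$ gives

$$Z(p,q)=\bar F(q+R(p))\Big(\frac{p-cq}{\mu(p)}\cdot\frac{h(q+R(p))}{h(x(p))}-1\Big),$$

and $\mu(p_0)=\lambda z_*>0$. As $\delta\to0$, this expression is uniformly $\bar F(0)(J-1)+o(1)$ where $x(p)<0\le q+R(p)$, and uniformly $o(1)$ elsewhere.

Since $x'\le nK+\gamma$, the first part of the region has area at least $\varepsilon^2\delta^2/(2(nK+\gamma+\varepsilon))$. By Lemma 1(b), $T$ is strictly better than $S$ for small $\delta$. This contradicts equilibrium. ∎

## Appendix D. Proof of Theorem 3

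Constants below depend only on $N,\gamma,c_1,\dots,c_n$. Put

$$\underline p=P(0),\qquad\underline q_i=S_i(\underline p),\qquad p_c=\frac N{\gamma+\sum_j1/c_j},\qquad B=\frac1\gamma+\max_jc_j.$$

On $[\underline p,\bar p]$, the price varies by at most $\sigma/\gamma$ and each quantity by at most $\sigma$. So each $\mu_i$ varies by at most $B\sigma$. Also, $h(x)\ge1/\sigma$ on $[\underline p,\bar p)$, and $G_i'=1$ on $(0,\underline p)$.

If $\mu_j(\underline p)\ge0$ for all $j$, market clearing gives $\underline p\ge p_c$. By Lemma 1(d), this holds in every equilibrium.

**Bounds on best responses.** Let $S_i$ be a best response in a configuration with $\underline p\ge p_c$. Then $i$ is active and $\mu_i\ge0$ on $[0,\bar p)$, so $G_i'\le1$. The firm is saturated where $G_i>0$, hence

$$G_i\le S_i/K\le(N+\sigma)/K\quad\text{on }[0,\bar p].\tag{D.1}$$

Let $\underline\mu$ be the minimum of $\mu_i$ on $[\underline p,\bar p]$. If $\gamma\underline\mu>\sigma$, then $\psi_i>1$ and $G_i>0$ on $[\underline p,\bar p)$. The firm is then saturated there, and $\bar p-\underline p\le\sigma/K$. By (A.2) and (D.1),

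$$\frac{\underline q_i}K\ge G_i(\underline p)\ge\frac{\gamma\underline\mu}{K+\gamma}-\frac\sigma K.$$

As $K\ge1$, we obtain $\underline\mu\le(1+1/\gamma)(\underline q_i+\sigma)$. This bound also holds when $\gamma\underline\mu\le\sigma$.

Now $p_c\le\underline p\le c_i\underline q_i+\underline\mu+B\sigma$. So there are constants $q_0\ge\sigma_0>0$ such that $\underline q_i\ge q_0$ whenever $\sigma\le\sigma_0$. In particular $a_i<\underline p$, and

$$G_i(p)=p-a_i,\qquad S_i(p)=K(p-a_i)\qquad\text{on }[a_i,\underline p].\tag{D.2}$$

Finally, (A.2) gives $G_i(\underline p)\le\underline\mu+B\sigma$. Therefore

$$\underline\mu\ge q_0/K-B\sigma.\tag{D.3}$$

**Proof of (i).** If $\kappa_1$ is small, (D.3) gives $\gamma\underline\mu>\sigma$. Then $G_i>0$ on $(a_i,\bar p)$. Every equilibrium is thus a ramp configuration with stationary firms, and Proposition 2(ii) gives uniqueness.

For existence, consider the ramps (4). We have $p^\circ\ge p_c$, $q_i^\circ\ge p_c/(c_i+2)$ and $a_i>0$. After decreasing $\sigma_0$ if necessary, all firms sell at every shock in $[0,\sigma]$. Prices and quantities are then affine in the shock, with means $p^\circ$ and $q_i^\circ$. By (A.2),

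$$G_i(a_i)=(p^\circ-c_iq_i^\circ)\frac r{K+r}-\frac{q_i^\circ}K=0.$$

For small $\kappa_1$, we have $\mu_i\ge q_i^\circ/K-B\sigma>\sigma/\gamma$ on $[\underline p,\bar p]$. So $G_i$ increases on $(a_i,\underline p)$ and decreases on $(\underline p,\bar p)$. Moreover, $\mu_i$ is affine on $[a_i,\bar p]$ and positive at both ends. All firms are therefore stationary.

Let firm $i$ switch to a best response $T$. The new lowest clearing price is at least $p_c$. Indeed, either it exceeds $p^\circ$, or all the $\mu_j$ are non-negative at it. The bounds above then show that $T$ agrees with a stationary ramp below the new highest clearing price. By Proposition 2(i), this is the original ramp. Hence (4) is an equilibrium.

**Proof of (ii).** If no $\kappa_2$ works, there is a sequence of equilibria with $\sigma\le\sigma_0$ and $K\sigma\to\infty$. In particular, $K\to\infty$. For $\tau\in[0,1]$ and $p=P(\sigma\tau)$, define

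$$\pi(\tau)=\frac{p-\underline p}\sigma,\qquad v_i(\tau)=\frac{S_i(p)-\underline q_i}\sigma,\qquad m_i(\tau)=\frac{\mu_i(p)}\sigma,\qquad g_i(\tau)=\frac{G_i(p)}\sigma.$$

The functions $\pi$ and $v_i$ are non-decreasing, $m_i\ge0$, and

$$\gamma\pi+\sum_jv_j=\tau,\qquad m_i=m_i(0)+\pi-c_iv_i,\qquad g_i'=(1-\tau)\pi'-m_i(1-v_i').\tag{D.4}$$

For $\zeta\in[0,1]$, consider the undercutting deviation

$$T(p)=\max\Big\{S_i(p),\ \min\big\{K[p-a_i+2\sigma\zeta/K]_+,\ \underline q_i+\sigma\zeta\big\}\Big\}.$$

It is admissible for large $K$, since $a_i\ge p_c-N/K$. It reaches the quantity $\underline q_i+\sigma\zeta$ at the price $\underline p-\sigma\zeta/K$. At that price, by (D.2) and $\underline q_j\ge q_0\ge\sigma$, each rival $j$ supplies $\underline q_j-\sigma\zeta$. So the first $\underline q_i+\sigma\zeta$ units of $T$ are sold with probability one.

Each of the first $\underline q_i$ units loses $2\sigma\zeta/K$ in price. The next $\sigma\zeta$ units sell for at least $\underline p-2\sigma\zeta/K$. Later units keep their prices and their probabilities of sale. Since $\sigma/K=o(\sigma^2)$, dividing the equilibrium inequality by $\sigma^2$ gives

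$$\int_0^\zeta(m_i(0)-c_iw)\,dw\le\int_{\{v_i\le\zeta\}}(1-\tau)m_i\,dv_i+o(1),\tag{D.5}$$

uniformly in $\zeta$.

Take $\zeta=1$. Since $v_i'\le1$, the integral on the right is at most $(m_i(0)+1/\gamma)/2$. Hence $m_i(0)\le c_i+1/\gamma+o(1)$. All the rescaled functions are therefore uniformly bounded and uniformly Lipschitz. Along a subsequence they converge uniformly, and their derivatives converge weak-$*$ in $L^\infty$. We keep the same notation for the limits.

The limits satisfy (D.4). By (D.1) and (D.2), $g_i\le0$ and $g_i(0)=g_i(1)=0$. By Lemma 1(c), the measure $dv_i$ is supported on $\{g_i=0\}$. Taking $\zeta=v_i(t)$ in (D.5) and passing to the limit gives

$$\int_0^t\big[m_i(0)-c_iv_i-(1-\tau)m_i\big]\,dv_i\le0\qquad(0\le t\le1).\tag{D.6}$$

We claim that some firm has $v_i(t)>0$ for all $t>0$. Otherwise, there is a maximal interval $[0,t]$, with $t>0$, on which all the $v_j$ vanish. There $g_j'=(1-2\tau)/\gamma-m_j(0)$, so each $g_j$ is strictly concave. Since $g_j\le0=g_j(0)$, it follows that $g_j(t)<0$ for every $j$. Then $t<1$, and all the $v_j$ vanish slightly beyond $t$. This contradicts maximality.

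Fix a firm $i$ as in the claim, and let $w_i=(1-\tau)m_i-g_i$. By (D.4),

$$w_i'=-\big(c_i(1-\tau)+m_i\big)v_i',\qquad w_i(1)=0.$$

Hence $m_i(0)=w_i(0)>0$. On the support of $dv_i$, the bracket in (D.6) equals

$$w_i(0)-w_i(\tau)-c_iv_i(\tau)=\int_0^\tau\big(m_i(s)-c_is\big)\,dv_i(s).$$

This is strictly positive for all small $\tau>0$. Since $v_i(t)>0$ for every $t>0$, inequality (D.6) fails for small $t$, a contradiction. ∎
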